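# WHEN AN UNKNOWN HORIZON PROTECTS HEDGE: A CLASSIFICATION OF PAYOFF INTERACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A strategist who knows when a repeated game ends can earn more than the Stackelberg value against Hedge. We determine when uncertainty about the ending removes this advantage. One or more learners use Hedge, or any continuous strongly convex regularizer, at rate $t^{-\alpha}$ with $0<\alpha<1$. Each learner's payoff depends only on its own action and the strategist's. We group finite games into families that share the bilinear part of their payoffs, assumed nonzero for each learner, and leave action menus and costs arbitrary. The strategist is asymptotically held to the Stackelberg value in every game of a family if and only if the horizon distribution is asymptotically scale-invariant and the family passes an explicit rank test. For one learner, the test asks that its bilinear part have rank one, or that the strategist's bilinear part be a multiple of it. If either condition fails, the family contains a game in which all learners that depend only on action counts and learn to best-respond to i.i.d. play can be exploited. The same rank test decides protection under the lower limit of expected average payoff. The protected games include two-player weighted potential games, strategically zero-sum games, and contract problems with hidden types.

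## 1 INTRODUCTION

Against a no-regret learner, repeating one mixed action secures nearly the Stackelberg value in generic games. Deng et al. (2019) showed that a dynamic strategy can earn much more against mean-based learners such as Hedge. Their strategy builds up a history and spends it just before the game ends. This raises a basic question: is Hedge manipulable because of its update rule, or because its opponent knows the deadline?

Anonymous (2027) studies the game with no deadline. That paper constructs a computable strategy attaining $V$, the best lower limit of expected average payoff against full-history Hedge. It describes $V$ through a sequence of linear programs, which leaves open when $V$ exceeds the Stackelberg value.

We answer this question for families of games with a common payoff interaction, and for arbitrary prior information about the horizon. Any excess payoff is a line integral along the path of the strategist's empirical frequencies. It can be collected once, by timing an open path, or forever, by repeating a closed one. Scale-invariant uncertainty rules out the first method. The second is ruled out throughout a family for exactly two algebraic reasons.

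**Contributions.** First, we identify two rank conditions under which all regularized learners concede at most the Stackelberg value in the long run, with an explicit error bound for every horizon distribution. For Hedge and a horizon that is log-uniform across a factor $\gamma$, the excess is $O(1/\log\gamma)$, and this order is tight. Second, we prove that scale invariance and one of the rank conditions are necessary for protection throughout a family. This converse covers every consistent learner that ignores the order of past actions, with no continuity or mean-based assumption. Third, for one learner, we obtain the same rank test with fixed action sets, provided the strategist may also place an arbitrary weight on the learner's payoff.

## 2 PROBLEM FORMULATION AND RELATED WORK

### 2.1 Repeated-Game Model

**Game and information.** A strategist with actions $[m]$ faces $k$ learners. Learner $i$ has actions $[n_i]$ and payoff matrix $B^i\in\mathbb R^{m\times n_i}$. The strategist receives $A_{ab}$ from action $a$ and profile $b=(b_1,\dots,b_k)$. Moves are simultaneous and observed afterward. A Bayesian game with full feedback is the special case in which the learners are types and $A$ is additive across them.

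For a mixed action $x\in\Delta_m$, define the best-response gap and the Stackelberg value by

$$G_b(x)=\sum_{i}\Big(\max_j x^\top B^ie_j-x^\top B^ie_{b_i}\Big),\qquad v^*=\max\{x^\top Ae_b: G_b(x)=0\}.$$

**Learners.** Let $N_t\in\mathbb N_0^m$ count the strategist's first $t$ actions. *Regularized learners* draw their actions independently from

$$p_t^i=\arg\max_{p\in\Delta_{n_i}}\big\{t^{-\alpha}N_{t-1}^\top B^ip-h_i(p)\big\},\qquad 0<\alpha<1,\tag{1}$$

where $h_i$ is continuous and strongly convex on the simplex. Relative entropy to a positive prior gives full-history Hedge.

A learner is *order-invariant* if it draws its action from $\Phi^i(N_{t-1})$ for some function $\Phi^i$. It is *consistent* if, against i.i.d. play from any $x$, its expected average payoff tends to $\max_jx^\top B^ie_j$. Every no-regret learner is consistent. Regularized learners and fictitious play with fixed tie-breaking have both properties.

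**Interaction structures.** A *structure* is a list of matrix pairs $P_i,Q_i\in\mathbb R^{D\times D_i}$, $i\in[k]$. A finite game has this structure if

$$A_{ab}=\sum_i u_a^\top P_i\,y^i_{b_i}+f(a)+c(b),\qquad B^i_{aj}=u_a^\top Q_i\,y^i_j+g_i(a)+d_i(j)\tag{2}$$

for some vectors $u_a,y^i_j$ and real functions $f,c,g_i,d_i$. The structure fixes how decisions interact. The available decisions and their separate costs and benefits are arbitrary.

Every bimatrix game has the structure $(\widetilde A,\widetilde B)$, where a tilde denotes the matrix centered to have zero row and column sums. We use two conditions.

* **(E) Exact interaction.** For each $i$, either $P_i$ is a scalar multiple of $Q_i$, or $\operatorname{rank}[P_i\;\,Q_i]\le1$.
* **(S) Scalar interaction.** $\operatorname{rank}[Q_1\;\cdots\;Q_k]\le1$.

For one learner, "(E) or (S)" means that $\operatorname{rank}Q\le1$ or $P\in\mathbb RQ$.

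### 2.2 Horizon Objectives

For a behavioral strategy $\pi$, let $R_t$ be its expected payoff in round $t$. For real $T\ge1$, put

$$F_T(\pi)=\frac1T\int_0^TR_{\lceil t\rceil}\,dt,\qquad J(\pi)=\liminf_{T\to\infty}F_T(\pi),\qquad V=\sup_\pi J(\pi).$$

For one Hedge learner, $V$ is the value studied by Anonymous (2027).

For a horizon law $\mu$ on $[1,\infty)$, let $F_\mu=\mathbb E_{T\sim\mu}F_T$. Learners are *safe along* $(\mu_n)$ if

$$\limsup_n\ \sup_\pi F_{\mu_n}(\pi)\le v^*.$$

Thus the strategist knows the game, the learning rules and the horizon law.

Draw $T\sim\mu$, then draw $\Theta$ uniformly from $(0,T)$. Let $\nu$ be the density of $\log\Theta$, and define

$$\omega(\mu)=\sup_{0\le s\le1}\|\nu(\cdot+s)-\nu\|_1.\tag{3}$$

We call $(\mu_n)$ *asymptotically scale-invariant* if $\omega(\mu_n)\to0$. If $\log T$ is uniform on an interval of length $\log\gamma$, then $\omega\le2/\log\gamma$. Every unit interval has $\nu$-mass at most $\omega$ (Section A.1.4). Hence $\omega$ stays bounded away from zero for known deadlines and for geometric horizons, however large their means.

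### 2.3 Related Work

**Known horizons.** Deng et al. (2019) exploit mean-based learners, and show that no gain is possible in constant-sum games or against no-regret learners with two actions. Assos et al. (2024) solve the continuous-time zero-sum problem. Assos et al. (2025) and Su & Vlatakis-Gkaragkounis (2026) prove hardness of general planning. Overman (2026) studies rank-one games, a restriction on $A+B$ that differs from ours.

**Unknown horizons.** The closest result is by Guruganesh et al. (2024). They show that a principal's dynamic advantage over one mean-based agent in a contract problem vanishes as horizon uncertainty grows. The case $k=1$, $P=-Q$ of Theorem 1 has the same conclusion and likewise rests on a potential argument. We do not claim that mechanism as new. From Anonymous (2027) we take the long-run objective and the logistic bound on softmax variation used in Lemma 5.

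**Non-manipulable learners.** Swap regret and its polytope extension give protection at known horizons (Deng et al., 2019; Mansour et al., 2022). Collina et al. (2026) study joint non-manipulability of several learners. Our treatment of (S) adapts the idea behind the weak calibration of tracking forecasts on binary sequences (Mannor et al., 2007).

**Focus of this work.** We give necessary and sufficient conditions on the interaction and the horizon together. The resulting classification is the same for every regularizer, and no consistent order-invariant rule protects an additional family.

## 3 PROPOSED METHOD

### 3.1 Step 1: Separate Static Payoff from Motion

For $t\ge2$, let $x_t=N_{t-1}/(t-1)$, and let $p_t$ be the distribution of the learners' profile. The conditional expected reward is

$$r_t=e_{a_t}^\top Ap_t=x_t^\top Ap_t+t\,(x_{t+1}-x_t)^\top Ap_t.\tag{4}$$

Regularized learners nearly best-respond to $x_t$, so the first term is at most $v^*+o(1)$. With weights $1/t$, the second term sums to a discrete line integral. This makes $\tau=\log t$ the natural clock.

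### 3.2 Step 2: Bound the Line Integral

Under (E), the field $x\mapsto Ap_t(x)$ is a gradient on the simplex, and the integral telescopes.

Under (S), this field need not be a gradient. However, all learners respond to a single linear statistic of $x$, and every continuous function of one variable has an antiderivative. We use this to show that each profile is nearly a best response to the weighted average of the actions played against it. The payoff is then nearly a mixture of static payoffs.

### 3.3 Step 3: Make Any Order-Invariant Learner Follow a Curve

For the converse, take a Lipschitz curve $x:\mathbb R\to\Delta_m$ with $x+x'\in\Delta_m$ almost everywhere. The planned mixed actions

$$\sigma_t=\int_{t-1}^t(x+x')(\log s)\,ds\quad\text{satisfy}\quad\sum_{t\le n}\sigma_t=n\,x(\log n).\tag{5}$$

An arbitrary function $\Phi^i$ could behave exceptionally on the counts visited by this plan. We therefore use its *$\delta$-dilution*. Draw $\xi$ uniformly from $\Delta_m$ once. In each round, sample from $\xi$ with probability $\delta$, and from $\sigma_t$ otherwise.

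Consistency forces approximate best responses at most lattice points, and dilution makes the exceptional points unlikely (Lemma 7). This strategy never looks at the learners' actions.

## 4 THEORETICAL GUARANTEES

Proofs omitted here are in Appendix A.

### 4.1 Exact and Scalar Interactions Protect the Learners

**Theorem 1 (Protection).** *Fix a game whose structure satisfies (E) or (S), and fix regularized learners. There is a constant $C$, depending only on these, such that every strategy and horizon law satisfy*

$$F_\mu(\pi)\le v^*+C\sqrt{\omega(\mu)}.$$

*If all learners use Hedge, then $F_\mu(\pi)\le v^*+C\omega(\mu)$. In both cases $V\le v^*$.*

Suppose $v^*$ can be approached by mixed actions at which every learner has a unique best response. Then i.i.d. play gives $V\ge v^*$, so $V=v^*$ and stationary strategies are arbitrarily close to optimal.

**Why the Hedge rate is tight.** The game

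$$A=\begin{pmatrix}0&-2&0\\0&1&0\end{pmatrix},\qquad B=\begin{pmatrix}1&0&-2\\-2&0&1\end{pmatrix}$$

satisfies (S) and has $v^*=0$. Play row 1 until time $t_0$ and row 2 afterward. The middle column leads between times $3t_0/2$ and $3t_0$. As $t_0\to\infty$, this strategy earns $1/2$ at the deadline $3t_0$. For a log-uniform horizon on $[t_0,\gamma t_0]$ with $\gamma\ge3$, it earns

$$\frac{\log2-3/(2\gamma)}{\log\gamma}.$$

### 4.2 Every Other Case Permits Exploitation

**Theorem 2 (Exploitation).** *Fix a structure with every $Q_i\ne0$.*

1. *Suppose neither (E) nor (S) holds. There are a game with this structure, a strategy $\pi$ and $\varepsilon>0$ such that $J(\pi)\ge v^*+\varepsilon$ against all consistent order-invariant learners.*
2. *Suppose $T\to\infty$ in probability under $(\mu_n)$ and $\omega(\mu_n)\not\to0$. There is a game with this structure in which no consistent order-invariant learners are safe along $(\mu_n)$.*

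*In both games the strategist has at most three actions, and its payoff is additive across learners.*

### 4.3 The Classification

**Theorem 3 (Classification).** *Fix a structure with every $Q_i\neq0$, and horizon laws $(\mu_n)$ under which $T\to\infty$ in probability. The following are equivalent.*

* *(a) In every game with this structure, all regularized learners are safe along $(\mu_n)$.*
* *(b) In every game with this structure, some consistent order-invariant learners are safe along $(\mu_n)$.*
* *(c) $\omega(\mu_n)\to0$, and the structure satisfies (E) or (S).*

*If safety along $(\mu_n)$ is replaced by $V\le v^*$, then (a) and (b) are each equivalent to "(E) or (S)".*

*Proof.* Regularized learners are consistent and order-invariant, so (a) implies (b). Theorem 1 shows that (c) implies (a). Since $\liminf_nF_{\mu_n}(\pi)\ge J(\pi)$, Theorem 2 shows that (b) implies (c). The long-run version follows in the same way from Theorem 1 and part 1 of Theorem 2. ∎

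**What statement (b) adds.** The learners in (b) may be designed with full knowledge of the game, including $A$, and of the horizon laws. Outside (c), protecting the whole family requires consistent learners to remember more than the counts.

**Keeping the action sets fixed.** Theorem 2 gives the learners large menus. For one learner this can be avoided by letting the strategist place a weight $\lambda$ on the learner's payoff. Call a matrix *separable* if its entries have the form $f(a)+c(b)$.

**Theorem 4 (Fixed action sets).** *For $A,B\in\mathbb R^{m\times n}$, consider all games $(A+\lambda B+S,\ B+S')$ with $\lambda\in\mathbb R$ and $S,S'$ separable. If $\operatorname{rank}\widetilde B\le1$ or $\widetilde A\in\mathbb R\widetilde B$, then $V\le v^*$ in each of them against every regularized learner. Otherwise, one of them has $V>v^*$ against every consistent order-invariant learner.*

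## 5 APPLICATIONS

Theorem 1 applies to the following games with arbitrary finite menus.

| Games | Reason |
|---|---|
| Two-player weighted potential games (Monderer & Shapley, 1996) | (E): $\widetilde A=\lambda\widetilde B$ with $\lambda>0$ |
| Strategically zero-sum games (Moulin & Vial, 1978) | (E): $\widetilde A=\lambda\widetilde B$ with $\lambda<0$ |
| Risk-neutral contracts with any number of outcomes and hidden types | (E): $u$ lists payments, $y$ is an outcome distribution, $Q_i=I$, and $P_i=-\Pr(\text{type }i)\,I$ |
| Cournot duopoly with linear inverse demand and private cost functions | (S): all types respond to the mean rival quantity |
| All games, including Bayesian games, with two strategist actions | (S): the simplex is one-dimensional |

The last row includes the $2\times3$ example of Deng et al. (2019). Its advantage over the Stackelberg value therefore disappears under the long-run objective.

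The bound is also stable. Changing each entry of $A$ by at most $\varepsilon$ moves both $V$ and $v^*$ by at most $\varepsilon$. Any such perturbation of a protected game has $V\le v^*+2\varepsilon$.

## 6 DISCUSSION AND CONCLUSION

Manipulation of regularized learners has two sources. Information about the scale of the horizon is exploitable in some game of every nontrivial structure. Closed cycles are exploitable in some game of every structure that is neither exact nor scalar. When both sources are absent, ordinary Hedge holds the strategist to the Stackelberg value.

**Limitations.** The classification concerns families. An individual game in an unprotected family may still be safe. The constants depend on the game and the learners, and we do not know whether the square root in Theorem 1 is needed. We do not treat bandit feedback or learners whose payoffs depend on each other's actions.

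## A PROOFS OF THE THEORETICAL RESULTS

Constants $C$ may change from line to line.

### A.1 Proof of Theorem 1: Protection

We drop the terms $g_i(a)$, which affect neither (1) nor $v^*$. For $t\ge2$, put $\kappa_t=(t-1)t^{-\alpha}$ and

$$p^i_t(x)=\arg\max_p\{x^\top B^ip-h_i(p)/\kappa_t\},\qquad p_t(x)=\bigotimes_ip_t^i(x).$$

The actual profile distribution is $p_t(x_t)$. The sequence $\kappa_t$ increases and satisfies $1-\kappa_t/\kappa_{t+1}\le1/t$. Both $\sum\kappa_t/t^2$ and $\sum1/(t\kappa_t)$ converge.

For integers $2\le s\le T$, write $\mathcal E=\sqrt{1+\log(T/s)}$. If all learners use Hedge, write $\mathcal E=1$ instead.

#### A.1.1 Basic estimates

**Lemma 5.** *For all $x,\hat x\in\Delta_m$, all profiles $b$ and all $t\geq2$:*

1. $x^\top Ae_b\le v^*+CG_b(x)$;
2. $\sum_bp_t(x)_b\,G_b(x)\le C/\kappa_t$;
3. $\|p_t(x)-p_t(\hat x)\|_1\le C\kappa_t\|x-\hat x\|_1$;
4. $\sum_{t=s}^{T-1}\|p_{t+1}(x)-p_t(x)\|_1\le C\mathcal E$.

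*Proof.* For part 1, divide $\Delta_m$ into finitely many polytopes on which $G_b$ is affine. It suffices to check their vertices. At vertices with $G_b=0$, use the definition of $v^*$. At the finitely many others, take $C$ large.

For part 2, compare each $p_t^i(x)$ with a pure best response and use boundedness of $h_i$.

The $\ell_1$ distance between product distributions is at most the sum of the marginal distances. Parts 3 and 4 therefore reduce to one learner. Part 3 is the standard Lipschitz bound for the maximizer of a strongly concave function.

For part 4, let $p=p_t(x)$ and $p'=p_{t+1}(x)$, and let $\varsigma$ be the strong convexity constant of $h$ in $\ell_1$. Adding the optimality inequalities for $p$ and $p'$ gives

$$\frac\varsigma2\|p'-p\|_1^2\le\Big(1-\frac{\kappa_t}{\kappa_{t+1}}\Big)\big(h(p')-h(p)\big).$$

The increments of $h$ are thus nonnegative, and their sum is bounded. Cauchy–Schwarz bounds the sum in part 4 by $C(\sum_{t=s}^{T-1}1/t)^{1/2}\le C\sqrt{1+\log(T/s)}$.

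For Hedge, write $p(\kappa)=\operatorname{softmax}(\log q+\kappa\ell)$ with $\ell=B^\top x$. Then

$$\Big\|\frac{dp}{d\kappa}\Big\|_1\le2\sum_{j<l}p_jp_l|\ell_j-\ell_l|\le2\sum_{j<l}\Big|\frac d{d\kappa}\frac{p_j}{p_j+p_l}\Big|.$$

Each ratio is monotone and lies in $[0,1]$, so the total variation is at most $n(n-1)$ for $n$ actions. This is the comparison in Theorem 3 of Anonymous (2027). ∎

#### A.1.2 Three telescoping sums

Put $z_t=e_{a_t}-x_t=t(x_{t+1}-x_t)$. Call a sequence $\chi_t$ *negligible* if $|\sum_{t=s}^T\chi_t/t|\le C\mathcal E$, uniformly over action paths and $2\le s\le T$.

**Lemma 6.** *The following sequences are negligible:*

1. $f^\top z_t$, *for any fixed $f\in\mathbb R^m$;*
2. $z_t^\top B^ip^i_t(x_t)$;
3. $\psi_t(x_t)\,w^\top z_t$, *where $\psi_t$ is a fixed coordinate of $p_t$ or $p^i_t$, provided $\psi_t(x)$ depends on $x$ only through $w^\top x$.*

*Proof.* Let $\phi_t$ be uniformly bounded functions on $\Delta_m$ with $C\kappa_t$-Lipschitz gradients. Taylor's formula gives

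$$\frac1t\nabla\phi_t(x_t)^\top z_t=\phi_t(x_{t+1})-\phi_t(x_t)+O(\kappa_t/t^2).$$

Summing yields

$$\Big|\sum_{t=s}^T\frac1t\nabla\phi_t(x_t)^\top z_t\Big|\le C+\sum_{t=s}^{T-1}\|\phi_{t+1}-\phi_t\|_\infty.\tag{6}$$

For part 1, use $\phi_t(x)=f^\top x$.

For part 2, use $\phi_t(x)=\max_p\{x^\top B^ip-h_i(p)/\kappa_t\}$. Its gradient is $B^ip^i_t(x)$, and the last sum in (6) is at most $\|h_i\|_\infty/\kappa_2$.

For part 3, write $\psi_t(x)=\bar\psi_t(w^\top x)$ on the interval $I=w^\top\Delta_m$. Use $\phi_t(x)=\int_{\min I}^{w^\top x}\bar\psi_t(y)\,dy$. By Lemma 5(4), the last sum in (6) is at most

$$\int_I\sum_{t=s}^{T-1}|\bar\psi_{t+1}(y)-\bar\psi_t(y)|\,dy\le C\mathcal E.\qquad∎$$

#### A.1.3 A bound on every action path

We prove that

$$\sum_{t=s}^T\frac{r_t-v^*}{t}\le C\mathcal E.\tag{7}$$

**Case (E).** The coordinates of $z_t$ sum to zero, so $c(b)$ cancels from the second term of (4):

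$$z_t^\top Ap_t(x_t)=f^\top z_t+\sum_i\sum_{a,j}z_{t,a}\,(u_a^\top P_iy^i_j)\,p^i_t(x_t)_j.$$

If $P_i=\lambda_iQ_i$, the $i$th term equals $\lambda_iz_t^\top B^ip^i_t(x_t)$.

Otherwise, the ranges of $P_i$ and $Q_i$ lie in one line $\mathbb Rv$. Put $w_a=u_a^\top v$. Then $p_t^i(x)$ depends only on $w^\top x$, and the $i$th term is a fixed linear combination of the sequences $p_t^i(x_t)_j\,w^\top z_t$.

All terms are negligible by Lemma 6. Lemma 5(1,2) gives $x_t^\top Ap_t(x_t)\le v^*+C/\kappa_t$, and (7) follows.

**Case (S).** Let $\mathbb Rv$ contain the range of every $Q_i$, and put $w_a=u_a^\top v$. Then $p_t(x)$ depends only on $w^\top x$. Also $G_b(x)=\Gamma_b(w^\top x)$ for a convex Lipschitz function $\Gamma_b$.

Give round $t$ the weight $p_t(x_t)_b/t$, and let $W_b$ be the total weight over $[s,T]$. If $W_b>0$, let $\bar e_b$ and $\bar x_b$ be the weighted means of $e_{a_t}$ and $x_t$. Lemma 6(3) gives $W_b|w^\top(\bar e_b-\bar x_b)|\le C\mathcal E$. By Lipschitz continuity and Jensen's inequality,

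$$W_bG_b(\bar e_b)\le C\mathcal E+\sum_{t=s}^T\frac{p_t(x_t)_b\,G_b(x_t)}t.$$

Sum over $b$ and use Lemma 5(1,2):

$$\sum_{t=s}^T\frac{r_t-v^*}t=\sum_bW_b(\bar e_b^\top Ae_b-v^*)\le C\sum_bW_bG_b(\bar e_b)\le C\mathcal E.$$

#### A.1.4 From harmonic weights to horizon laws

Let $\bar\nu(\tau)=\int_0^1\nu(\tau+s)\,ds$. This is a probability density with derivative $\nu(\cdot+1)-\nu$. It vanishes at infinity, and

$$\|\bar\nu-\nu\|_1\le\omega,\qquad\|\bar\nu\|_\infty\le\|\bar\nu'\|_1\le\omega.$$

Since $T\ge1$, the density $\nu$ is proportional to $e^\tau$ for $\tau<0$. Thus the weight of the first round is $\Pr(\Theta\le1)\le2\bar\nu(-1)\le2\omega$.

Put $\varphi(\tau)=R_{\lceil e^\tau\rceil}-v^*$ for $\tau>0$, and $\varphi(\tau)=0$ otherwise. The preceding bounds give

$$F_\mu-v^*\le\int\bar\nu\varphi+C\omega.$$

Round $t\ge2$ occupies logarithmic length $1/t+O(t^{-2})$. By (7), the integral of $\varphi$ over any interval of length $L$ is therefore at most $\epsilon L+K$. For general regularizers, we may take any $\epsilon\in(0,1]$ and $K=C/\epsilon$. For Hedge, we may take $\epsilon=0$ and $K=C$.

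Define

$$\Psi(\tau)=\sup_{\tau_0\le\tau}\int_{\tau_0}^\tau(\varphi-\epsilon).$$

This function is Lipschitz, lies in $[0,K]$, and satisfies $\Psi'\ge\varphi-\epsilon$ almost everywhere. Integration by parts gives

$$\int\bar\nu\varphi\le\epsilon-\int\bar\nu'\Psi\le\epsilon+K\omega.$$

This proves the Hedge bound. Taking $\epsilon=\min\{1,\sqrt\omega\}$ proves the general one.

Finally, let $\mu_n$ be log-uniform on $[e^n,e^{2n}]$. Then $J(\pi)\le\liminf_nF_{\mu_n}(\pi)\le v^*$ for every $\pi$. ∎

### A.2 Proof of Theorem 2: Exploitation

#### A.2.1 Dilution

**Lemma 7.** *Fix a game, consistent order-invariant learners and $\delta\in(0,1)$. There is a bounded nonnegative sequence $\epsilon_n$ with Cesàro limit zero such that the $\delta$-dilution of every plan (5) satisfies*

$$\mathbb E\,G_{b_{n+1}}(x_{n+1})\le\epsilon_n,\qquad\|x_{n+1}-x(\log n)\|_1\le2\delta+Z_n,\qquad\mathbb EZ_n\le\sqrt{m/n}.$$

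*Here $b_{n+1}$ is the profile in round $n+1$, and $Z_n\ge0$.*

*Proof.* For $|N|=n$, let $\gamma(N)$ be the expected gap at $N/n$ of the learners' response to $N$. Let $\bar\gamma_n$ be its mean over all $\binom{n+m-1}{m-1}$ such count vectors.

First let all actions be i.i.d. from a uniformly drawn $\xi$. By the classical Bayes–Laplace formula, $N_n$ is uniform on these count vectors. Consistency and bounded convergence show that $\mathbb EG_{b_{n+1}}(\xi)$ has Cesàro limit zero. The gaps are Lipschitz and $\mathbb E\|N_n/n-\xi\|_1\le\sqrt{m/n}$. Hence $\bar\gamma_n$ also has Cesàro limit zero.

Now consider a diluted plan. Let $H\sim\operatorname{Bin}(n,\delta)$ count the rounds sampled from $\xi$. Condition on the positions of those rounds and on the actions in all other rounds. The remaining count vector is uniform among vectors of total $H$. Consequently,

$$\Pr(N_n=N,\ H\ge\delta n/2)\le(2/\delta)^{m-1}\binom{n+m-1}{m-1}^{-1}.$$

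We may therefore take

$$\epsilon_n=(2/\delta)^{m-1}\bar\gamma_n+\|\gamma\|_\infty\Pr(H<\delta n/2).$$

Given $\xi$, the actions are independent, and their mean frequency is within $2\delta$ of $x(\log n)$. Let $Z_n$ be the $\ell_1$ deviation from this mean. Its bound follows from the coordinate variances. ∎

#### A.2.2 Games in which the learners track a curve

Let $\ell\in\{1,2\}$. Choose matrices $E\in\mathbb R^{D\times\ell}$ and $L_i\in\mathbb R^{D_i\times\ell}$, a vector $f\in\mathbb R^\ell$, and polynomials $c_i$. Set

$$S_i=E^\top Q_iL_i,\qquad M=\sum_iE^\top P_iL_i,\qquad U(u,x)=f^\top u+u^\top Mx+\sum_ic_i(L_ix).$$

**Lemma 8.** *Suppose each $S_i$ is symmetric, with $z^\top S_iz\ge\varsigma\|L_iz\|^2$ for some $\varsigma>0$. Suppose also that $U(x,x)\le0$ for all $x$. There is a constant $C$ such that, for every $\delta\in(0,1)$, some game with the given structure has the following properties.*

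* *It has $\ell+1$ strategist actions, an additive strategist payoff, and $v^*\le C\delta$.*
* *For every Lipschitz curve $x:\mathbb R\to\mathbb R^\ell$ with $\|x\|\le1$ and $\|x'\|\le2$, one strategy achieves*

$$F_T\ge\frac1T\int_0^TU(x+x',x)(\log t)\,dt-C\delta-\theta(T)\tag{8}$$

*against all consistent order-invariant learners. The bounded function $\theta(T)\to0$ may depend on $\delta$ and the learners, but not on the curve.*

*Proof.* Fix a simplex $X\subset\mathbb R^\ell$ containing the ball of radius 3. The strategist's actions are its vertices $\zeta$, with vectors $E\zeta$ and separate payoff $f^\top\zeta$. Identify mixed actions with points of $X$.

Index each learner's actions by a finite $\delta$-net of $X$. Give action $z$ of learner $i$ the vector $L_iz$ and the term $d_i(z)=-z^\top S_iz/2$. For a profile $b=(z_i)$, put $c(b)=\sum_ic_i(L_iz_i)$.

Against $\hat x\in X$, action $z$ gives learner $i$ the payoff

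$$\tfrac12\hat x^\top S_i\hat x-\tfrac12(\hat x-z)^\top S_i(\hat x-z).$$

Comparison with a nearest net point gives $\|L_i(\hat x-z_i)\|\le C(\delta+\sqrt{G_b(\hat x)})$. Hence the strategist's payoff from any $u\in X$ against $b$ differs from $U(u,\hat x)$ by at most $C(\delta+\sqrt{G_b(\hat x)})$. Taking $u=\hat x$ and zero gap proves $v^*\le C\delta$.

Use the $\delta$-dilution of the plan for $x$. Dilution changes the expected current action by $O(\delta)$. By Lemma 7 and Jensen's inequality,

$$R_{n+1}\ge U(\sigma_{n+1},x(\log n))-C\big(\delta+\sqrt{\epsilon_n}+n^{-1/2}\big).$$

The function $U$ is affine in its first argument, and $x(\log t)$ moves by $O(1/n)$ on $[n,n+1]$. The first term therefore equals $\int_n^{n+1}U(x+x',x)(\log t)\,dt+O(1/n)$. Since $\sqrt{\epsilon_n}$ has Cesàro limit zero, summing proves (8). ∎

#### A.2.3 Failure of both rank conditions

We find $E$ and $L_i$ with $\ell=2$ such that the $S_i$ satisfy Lemma 8, the $L_i$ have no common nonzero kernel vector, and $M$ is not symmetric. Unspecified matrices $L_j$ are zero. Let learner $i$ violate (E).

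**Case $\operatorname{rank}Q_i\ge2$.** For two-column matrices $E$ and $Y$, put $\hat Q=E^\top Q_iY$ and $\hat P=E^\top P_iY$. The polynomial $\det\hat Q$ in the entries of $(E,Y)$ is not identically zero. Neither is $\hat P_{11}\hat Q_{22}-\hat P_{22}\hat Q_{11}$, because $P_i$ and $Q_i$ are linearly independent. Choose $E,Y$ making both nonzero. Then $H=\hat P\hat Q^{-1}$ is not a scalar matrix.

If $HS$ were symmetric for every symmetric positive definite $S$, then $H$ would be symmetric and would commute with all such $S$. This would make it scalar. Choose $S$ with $HS$ not symmetric, and set $L_i=Y\hat Q^{-1}S$. Then $S_i=S$ and $M=HS$.

**Case $\operatorname{rank}Q_i=1$.** The range of $P_i$ is not contained in that of $Q_i$. For a generic $y$, the vectors $Q_iy$ and $P_iy$ are therefore independent. Since (S) fails, there are $j\ne i$ and $y'$ with $Q_jy'$ independent of $Q_iy$.

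A generic $E^\top$ preserves both independences. After a change of coordinates in $\mathbb R^2$,

$$E^\top Q_iy=e_1,\qquad E^\top Q_jy'=e_2,\qquad(E^\top P_iy)_2\ne0.$$

For $s>0$, set $L_i=s\,ye_1^\top$ and $L_j=y'e_2^\top$. Then $S_i=s\,e_1e_1^\top$ and $S_j=e_2e_2^\top$. The entry $M_{21}=s(E^\top P_iy)_2$ varies with $s$, while $M_{12}$ does not. Choose $s$ so that they differ.

**The cycle.** Take $f=0$ and $c_i(y)=-K\|y\|^2$ for all $i$. The kernel condition gives $U(x,x)\le0$ for large $K$. For $0<\rho\le1$, let

$$x(\tau)=\rho\big(\cos(\tau/\rho),\ \pm\sin(\tau/\rho)\big).$$

With the appropriate sign,

$$U(x+x',x)=\tfrac\rho2|M_{12}-M_{21}|+\Psi'+O(\rho^2),\qquad\Psi=\tfrac12x^\top Mx=O(\rho^2).$$

For any bounded Lipschitz $\Psi$,

$$\frac1T\int_0^T\Psi'(\log t)\,dt=\Psi(\log T)-\frac1T\int_0^T\Psi(\log t)\,dt.\tag{9}$$

Lemma 8 now gives

$$J-v^*\ge\tfrac\rho2|M_{12}-M_{21}|-C\rho^2-C\delta.$$

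Choose $\rho$ small and then $\delta$ small. This proves part 1.

#### A.2.4 Failure of scale invariance

Pass to a subsequence with $\omega(\mu_n)>\omega_0>0$. Take $\ell=1$, and choose $E,L_1$ with $S_1=1$. Set the other $L_i$ and $c_i$ to zero. Let $f=K=(2|M|+1)/\omega_0$, and choose $c_1$ with $c_1(L_1z)=-Mz^2-Kz$. Then

$$U(x,x)=0,\qquad U(x+x',x)=Kx'+Mxx'.$$

For each $n$, choose $s\in[0,1]$ with $\|\nu_n(\cdot-s)-\nu_n\|_1>\omega_0$. Let $\chi$ be the sign of this difference, and put $x(\tau)=\int_0^s\chi(\tau+s')\,ds'$. Then $|x|\le1$, $|x'|\le2$, and

$$\int\nu_nx'=\int\chi(\tau)\big(\nu_n(\tau-s)-\nu_n(\tau)\big)\,d\tau>\omega_0.$$

Averaging (8) over $T\sim\mu_n$ gives

$$\sup_\pi F_{\mu_n}(\pi)\ge K\omega_0-2|M|-C\delta-o(1)=1-C\delta-o(1).$$

Since $v^*\le C\delta$, a small fixed $\delta$ proves part 2. ∎

### A.3 Proof of Theorem 4: Fixed Action Sets

The positive statement is Theorem 1 for the structure $(\widetilde A+\lambda\widetilde B,\widetilde B)$. Assume now that $\operatorname{rank}\widetilde B\ge2$ and $\widetilde A\notin\mathbb R\widetilde B$.

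**Reduction to three actions.** We use the following fact. Let $\alpha_j,\beta_j$ be vectors, with the $\beta_j$ not all collinear. Suppose that for every affinely independent triple of the $\beta_j$, some $\lambda$ makes $\alpha_j-\lambda\beta_j$ constant on that triple. Then one $\lambda$ makes it constant over all $j$. Indeed, fix one such triple. Every other $\beta_j$ forms an independent triple with two of its points, and those two points determine $\lambda$ and the constant.

Suppose that on every $3\times3$ submatrix where centered $B$ has rank two, centered $A$ is a multiple of it. Apply the fact to the rows, modulo constants, of each $m\times3$ submatrix where centered $B$ has rank two. Then apply it to the columns of the full matrices, modulo constants. This gives $\widetilde A\in\mathbb R\widetilde B$, a contradiction. Fix a submatrix where the supposition fails.

**The game.** Identify mixtures of its three rows with a planar triangle centered at the origin. After separable changes, its three columns give the learner $\beta_j^\top x$ and the strategist $\alpha_j^\top x$, where $\sum_j\beta_j=0$. The $\beta_j$ are affinely independent, so $\max_j\beta_j^\top x$ is bounded below by a positive multiple of $\|x\|$.

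Subtract $K$ times the learner's matrix from the strategist's. For large $K$, we have $(\alpha_j-K\beta_j)^\top x\le0$ whenever $j$ is best among these three columns.

Make all other columns strictly dominated by subtracting constants from the learner's payoffs. Subtract a penalty $K'$ from the strategist's payoffs in all other rows. A Stackelberg optimizer then has mass $O(1/K')$ on those rows. Since the best-response graph is closed, $v^*\to0$ as $K'\to\infty$.

**The cycle.** Three rays separate the three best-response cones in the plane. Choose a nonzero point $v_{jl}$ on the ray between cones $j$ and $l$. Around the triangle with these vertices,

$$\oint(\alpha_{j(x)}-K\beta_{j(x)})^\top dx=\pm\sum_{(j,l)\in\{(1,2),(2,3),(3,1)\}}(\alpha_j-\alpha_l)^\top v_{jl},$$

where $j(x)$ is the best response.

If all three summands vanished, each $\alpha_j-\alpha_l$ would be a multiple of $\beta_j-\beta_l$. Summing around the triangle would force the three multiples to agree, contrary to the choice of submatrix. We can therefore choose the points and the orientation so that the integral is positive.

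Shrink this triangle by a factor $\rho$ and traverse it periodically in $\tau$. Use a fixed speed small enough that $x+x'$ remains a mixture of the three rows. The planned payoff $(\alpha_{j(x)}-K\beta_{j(x)})^\top(x+x')$ is bounded and has period $O(\rho)$. Its mean is at least $c_0-O(\rho)$, for some $c_0>0$ independent of $\rho$.

Its deviation from the mean has an antiderivative of size $O(\rho)$. By (9), for small $\rho$ its average up to every time $T$ is at least $3c_0/4$. Fix this $\rho$, and fix $K'$ with $v^*<c_0/4$.

**Execution.** Use the $\delta$-dilution of this plan. The best response along the curve has margin at least $\sqrt\delta$, except near the triangle's vertices. The exceptional rounds have upper density $O(\sqrt\delta)$.

By Lemma 7, the empirical frequency is within $3\delta$ of the curve with probability tending to one. On this event and outside the exceptional rounds, every other response has gap at least $\sqrt\delta/2$, provided $\delta$ is small. Lemma 7 and Markov's inequality show that such responses have vanishing expected frequency.

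Dilution itself costs $O(\delta)$. Thus $J\ge3c_0/4-O(\sqrt\delta)>v^*$ for a sufficiently small $\delta$ that does not depend on the learner. ∎
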